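\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{\bf Pure Differentially Private One-Bit Hashing with\\ Unbiased Jaccard Collisions and Order-Optimal Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The differentially private one permutation hashing (DP-OPH) of Li and Li releases $K$ hash values of a vector with at least $f$ non-zeros. Its densified variants have collision probability exactly affine in the Jaccard similarity $J$, so counting collisions gives an unbiased estimator. They pay with a failure probability $\delta>0$ and a budget of $\epsilon/N$ per hash, where $N\geq1$ is the privacy discount factor. The variant without densification has $\delta=0$, but loses the affine law. In all variants, the dependence of collisions on $J$ fades like $\epsilon^2$, however large $f$ is.

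\vspace{0.1in}
\noindent We determine, up to constants, how far this can be improved for one-bit hashes. For all $K\leq f$, $\epsilon>0$ and $D$, we construct a pure $\epsilon$-DP hash with public randomness whose $K$ bits each collide with probability exactly $(1+\theta^2J)/2$, where the signal is $\theta=\Theta(\min\{1,\epsilon\sqrt{f/K}\})$. The law holds for the weighted Jaccard similarity of all vectors in $[0,1]^D$ with total weight at least $f$. For $D>2f$ we prove three lower bounds. First, this signal is order-optimal among pure DP schemes that flip their bits independently. Second, for $f^{-1/2}\leq\epsilon\leq1$, the resulting variance $O(1/\min\{K,\epsilon^2f\})$ is order-optimal among all unbiased estimators from $K$ private bits, even with $\delta=\epsilon^2/20$. Third, under pure DP, rehashing and randomized response applied to any unbiased Jaccard hash require $N\geq\sqrt K/2$. The construction is information-theoretic: its constants are large and we make no claim on running time.
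\end{abstract}

\section{Introduction}

For two non-zero vectors $\bm u,\bm v\in[0,1]^D$, the weighted Jaccard similarity is
\begin{equation}\label{eq:J}
J(\bm u,\bm v)=\frac{\sum_{i=1}^D\min\{u_i,v_i\}}{\sum_{i=1}^D\max\{u_i,v_i\}}.
\end{equation}
On binary vectors, which we identify with sets, it equals $|A\cap B|/|A\cup B|$. Minwise hashing (MinHash)~\citep{broder}, consistent weighted sampling~\citep{ioffe} and densified one permutation hashing (OPH)~\citep{oph,rerand} produce values that collide with probability $J$. Reduced to one bit~\citep{bbit}, they collide with probability $(1+J)/2$. The inner product of two hashed sign vectors is then proportional to $J$ in expectation, which is why the bits can be passed directly to a Hamming search or a linear model. This paper asks how much of this property survives differential privacy (DP).

\subsection{Private One Permutation Hashing and the Discount Factor}

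\citet{lili} protect a single coordinate of the data against an adversary who knows the hash functions. Their methods DP-OPH-fix and DP-OPH-re, and their corrected version DP-MH of the method of \citet{aumuller}, apply randomized response with budget $\epsilon/N$ to each of $K$ hash values. The discount factor $N\geq1$ bounds, with probability $1-\delta$, the number of values that one coordinate can change. For one-bit values this gives
\begin{equation}\label{eq:law}
P\big(\tilde h_k(\bm u)=\tilde h_k(\bm v)\big)=\frac{1+\theta^2J(\bm u,\bm v)}{2}
\end{equation}
with $\theta=\tanh(\epsilon/2N)$. We call $\theta$ the \emph{signal}. A third variant, DP-OPH-rand, fills empty bins with random bits. It achieves $\delta=0$ and $N=1$, but multiplies $J$ by the probability that a bin meets the union of the two sets. This bias is small when $f\gg K$, yet the signal stays below $\epsilon/2$.

For weighted data, \citet{lili} treat only the random-bit variant, DP-BCWS, and leave a densified version open. They also ask whether DP-OPH can be improved through a notion of local sensitivity, which they had used for sign random projections to let the flipping probability depend on the data~\citep{signrp}.

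\subsection{Private Sketches and Random Features}

Noisy linear sketches estimate squared distances without bias~\citep{kenthapadi,stausholm}. One can form a ratio estimator of $J$ from them, but it is neither unbiased in general nor a collision count. The data-dependent flipping of \citet{signrp} concerns the cosine and has no exact affine law. On the negative side, \citet{mcgregor} give an error bound $\tilde\Omega(\sqrt f)$ for private set intersection at constant $\epsilon$, and \citet{psw} bound the size of non-private intersection sketches.

Our construction uses several known devices. Expanding $J$ in a geometric series goes back to \citet{gower}, and \citet{tripp} build random features from such an expansion. We use the random phase of \citet{rahimi}, and products of independent features to represent a power series, as in \citet{kar}. What we add is a feature map that represents $J$ exactly while being bounded and having the smallest possible order of sensitivity \emph{for every seed}.

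\subsection{Our Contributions}

Call $\bm u\in[0,1]^D$ \emph{admissible} if $\|\bm u\|_1\geq f$. For $K\leq f$ we construct soft bin-wise hashing (DP-SBH). It is $\epsilon$-DP on all of $[0,1]^D$ and satisfies \eqref{eq:law} for all admissible pairs with
\[
\theta=c\min\big\{1,\ \epsilon\sqrt{f/K}\big\},
\]
where $c>0$ is an absolute constant (Theorem~\ref{thm:main}). For $\epsilon^2f\leq K\leq f$, this corresponds to a discount factor of order $\sqrt{K/f}$, which can be arbitrarily far below one. For $K\leq\epsilon^2f$, the signal is constant and the variance is $O(1/K)$, as for non-private one-bit MinHash. Thus data-dependent flipping does improve DP-OPH. For bounded weights, it also supplies an exactly unbiased counterpart of DP-BCWS.

Section~\ref{sec:lower} assumes $D>2f$. It shows that the signal is order-optimal among pure DP schemes with independent flips, and that the variance is order-optimal among all unbiased estimators when $f^{-1/2}\leq\epsilon\leq1$. It also shows that no choice of densification followed by randomized response can give these guarantees.

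\section{Background on Private One-Bit Hashing}

Throughout, $f$ and $K$ are positive integers, and $C$ denotes an absolute constant that may change between occurrences. A scheme has a public seed $\omega$ shared by all data vectors. Each release $\tilde h(\bm u)\in\{\pm1\}^K$ also uses fresh private coins, even if the same vector is hashed twice.

\begin{definition}[Differential privacy~\citep{dwork}]
Two vectors are neighbors if they differ in one coordinate. A scheme is $(\epsilon,\delta)$-DP if, for all neighbors $\bm u,\bm u'$ and all events $\mathcal E$,
\[
P\big((\omega,\tilde h(\bm u))\in\mathcal E\big)\leq e^\epsilon P\big((\omega,\tilde h(\bm u'))\in\mathcal E\big)+\delta.
\]
It is $\epsilon$-DP, or pure DP, if $\delta=0$.
\end{definition}

\begin{definition}
A scheme is \emph{exact with signal $\theta>0$} if \eqref{eq:law} holds for all $k$ and all admissible $\bm u,\bm v$. It has \emph{independent flips} if its $K$ bits are independent given the seed and the input.
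\end{definition}

For an exact scheme, the estimator
\begin{equation}\label{eq:est}
\hat J=\frac1{K\theta^2}\sum_{k=1}^K\tilde h_k(\bm u)\tilde h_k(\bm v)
\end{equation}
is unbiased. It is the one-bit case of the debiased collision estimator in \citet{lili}.

We will use the Efron--Stein inequality~\citep{blm}. If $S$ is a square-integrable function of countably many independent variables, and $S^{(j)}$ is obtained by resampling the $j$-th one, then $\Var S\leq\frac12\sum_j\E(S-S^{(j)})^2$.

\section{Exact Jaccard Hashing with Pure Differential Privacy}

\subsection{Roadmap}

We seek random features $\Phi_1,\dots,\Phi_K$ with $\E\Phi_k(\bm u)\Phi_k(\bm v)=J(\bm u,\bm v)$ that are bounded and have total $\ell_1$-sensitivity $O(\sqrt{K/f})$. The released bits will have means $\theta\Phi_k$.

Write $\alpha=\|\bm u\|_1$, $\beta=\|\bm v\|_1$ and $\rho=\sum_i\min\{u_i,v_i\}/(\alpha+\beta)\leq1/2$. Then
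\begin{equation}\label{eq:series}
J=\frac\rho{1-\rho}=\int_0^\infty e^{-s}(e^{s\rho}-1)\,ds,\qquad
\frac1{\alpha+\beta}=\int_0^\infty e^{-t\alpha}e^{-t\beta}\,dt.
\end{equation}
The kernel $e^{s\rho}$ can be represented by a product, over the points of a Poisson process, of complex numbers close to $1$. Since privacy must hold for every seed, this product has three defects.
\begin{enumerate}
\item Its modulus can be huge. To integrate over $s$, we need a bound $e^{\gamma s}$ with $\gamma<1/2$.
\item Every factor depends on $\alpha$, which moves when one coordinate changes.
\item One coordinate can own arbitrarily many Poisson points.
\end{enumerate}
We repair the first two by making each point damp the product slightly, with a polynomially decaying profile that dominates its own derivative. For the third, we place exactly one point in each cell of a grid and restore the Poisson covariance by an explicit correction.

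\subsection{The Rotation and Damping Profiles}

Assume $K\leq f$, and put
\[
\sigma=\tfrac1{10}\sqrt{K/f},\qquad \nu=\sigma^2+0.18\sigma^4,\qquad s_0=\nu f/K\geq0.01.
\]
Let $\eta\in[0,1]$ solve $3\eta-\eta^2=0.0368\sigma^2$, so that $\eta\leq0.0002$. For $\tau\geq0$, define
\[
g(\tau)=\int_0^1\lambda e^{-\lambda\tau}d\lambda,\qquad
a(\tau)=\sigma\big(e^{-\tau}-\eta g(\tau)\big),\qquad
d(\tau)=\sigma^2\big(0.6e^{-2\tau}+0.04g(2\tau)\big).
\]

\begin{lemma}\label{lem:profile}
For all $\alpha,\beta>0$ and $\tau\geq0$:
\begin{enumerate}
\item[(i)] $\int_0^\infty[a(t\alpha)a(t\beta)+d(t\alpha)d(t\beta)]\,dt=\nu/(\alpha+\beta)$, and $\int_0^\infty d(t)\,dt=0.32\sigma^2$;
\item[(ii)] $|a(\tau)|+d(\tau)\leq0.11$, and $2d(\tau)-1.1\big(a(\tau)^2+d(\tau)^2\big)\geq0.07\sigma^2g(2\tau)$;
\item[(iii)] $|a(\tau)|+d(\tau)+|\tau a'(\tau)|+|\tau d'(\tau)|\leq C\sigma g(2\tau)$, and $|\tau d'(\tau)|\leq Cd(\tau)$.
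\end{enumerate}
\end{lemma}

\begin{proof}
The function $g$ is decreasing, $\int_0^\infty g=1$, and $e^{-\tau}/2\leq g(\tau)\leq1/2$. From $\tau^2g(\tau)=\int_0^\tau ze^{-z}dz$ we get
\begin{equation}\label{eq:g}
\tau g'(\tau)=e^{-\tau}-2g(\tau),\qquad g(\tau)\leq4g(2\tau),\qquad C^{-1}\leq(1+\tau)^2g(\tau)\leq C.
\end{equation}

(i) Write $\langle p,q\rangle=\int_0^\infty p(t\alpha)q(t\beta)dt$ and $g_0(\tau)=e^{-\tau}$. Integrating the derivative of $t\,g(t\alpha)g(t\beta)$ over $(0,\infty)$ and using \eqref{eq:g} gives $\langle g_0,g\rangle+\langle g,g_0\rangle=3\langle g,g\rangle$. Hence, for real $x,y$,
\[
\langle xg_0+yg,\,xg_0+yg\rangle=\frac{x^2}{\alpha+\beta}+(3xy+y^2)\langle g,g\rangle.
\]
Doubling the arguments of both functions halves the bracket. Therefore
\[
\langle a,a\rangle=\frac{\sigma^2}{\alpha+\beta}-\sigma^2(3\eta-\eta^2)\langle g,g\rangle,\qquad
\langle d,d\rangle=\frac{0.18\sigma^4}{\alpha+\beta}+0.0368\sigma^4\langle g,g\rangle.
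\]
The $\langle g,g\rangle$ terms cancel by the choice of $\eta$. Also $\int_0^\infty d=\sigma^2(0.3+0.02)$.

(ii) We have $|a|\leq\sigma\leq0.1$ and $d\leq0.62\sigma^2$, which gives the first bound. Since also $d\leq1.24\sigma^2g(2\tau)$, we have $d^2\leq0.0077\sigma^2g(2\tau)$. Moreover,
\[
a^2\leq\sigma^2\big(e^{-2\tau}+\eta^2g(\tau)^2\big)\leq\sigma^2\big(e^{-2\tau}+2\eta^2g(2\tau)\big).
\]
Subtracting $1.1$ times these bounds from $2d=\sigma^2(1.2e^{-2\tau}+0.08g(2\tau))$ gives the second bound.

(iii) By \eqref{eq:g}, $|\tau g'(\tau)|\leq2g(\tau)$ and $g(\tau)+(1+\tau)e^{-\tau}\leq Cg(2\tau)$. Both claims follow, the second because $d(\tau)\geq0.04\sigma^2g(2\tau)$.
\end{proof}

\subsection{Soft Bin-wise Hashing (DP-SBH)}

\noindent\textbf{The seed.} A \emph{cell} is a triple $c=(i,j,l)$ with $i\in[D]$ and integers $j,l\geq0$. A \emph{dart} for this cell consists of five independent uniform variables
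\[
y\in(0,1],\qquad t\in\big[\tfrac jf,\tfrac{j+1}f\big),\qquad z\in[ls_0,(l+1)s_0),\qquad \kappa\in[K],\qquad \xi\in\{\pm1\}.
\]
Each cell has one \emph{main dart}, shared by all $K$ hashes. As in OPH, it falls into a single bin $\kappa$. In addition, each hash $k$ has a number $s_k\geq0$ with density $0.04e^{-0.04s}$ and a uniform phase $\varphi_k\in[0,2\pi)$. For every cell, hash $k$ also has its own sequence of \emph{auxiliary darts} and uniform signs $\zeta_0,\zeta_1,\dots$. All these objects are independent.

\vspace{0.1in}
\noindent\textbf{The factors.} Fix a hash $k$, a cell $c=(i,j,l)$, a vector $\bm u\in[0,1]^D$ and a parameter $\alpha\geq\max\{f,\|\bm u\|_1\}$. From the main dart, define
\[
I_{ck}=\mathbbm 1\{\kappa=k,\ y\leq u_i,\ z\leq s_k\},\qquad
Z_{ck}=I_{ck}\big(\ii\xi a(t\alpha)-d(t\alpha)\big),\qquad
\mu_{ck}=-\E[Z_{ck}\mid s_k]\geq0,
\]
where $\ii^2=-1$. Let $R_r$ be the value of $\operatorname{Re}Z_{ck}+\operatorname{Im}Z_{ck}$ computed from the $r$-th auxiliary dart in place of the main one. Set
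\begin{equation}\label{eq:F}
M_{ck}=1+\sum_{r\geq1}\frac{\zeta_rR_1\cdots R_r}{\sqrt{(r+1)!}},\qquad
F_{ck}(\bm u,\alpha)=1+(1+\ii\zeta_0)\mu_{ck}+M_{ck}Z_{ck}.
\end{equation}

\begin{algorithm}[h]
\textbf{Input:} Vector $\bm u\in[0,1]^D$; the public seed; signal $0<\theta\leq1/30$

\textbf{Output:} Bits $\tilde h_1(\bm u),\dots,\tilde h_K(\bm u)\in\{\pm1\}$
\begin{algorithmic}[1]
\State $\alpha\leftarrow\max\{f,\|\bm u\|_1\}$
\For{$k=1$ to $K$}
\State $\Psi_k(\bm u,\alpha)\leftarrow\prod_cF_{ck}(\bm u,\alpha)$
\State $\Phi_k(\bm u)\leftarrow5\sqrt2\,e^{-0.48s_k}\operatorname{Re}\big[e^{\ii\varphi_k}(\Psi_k(\bm u,\alpha)-1)\big]$
\State With a private coin, set $\tilde h_k(\bm u)=\pm1$ with probability $(1\pm\theta\Phi_k(\bm u))/2$
\EndFor
\end{algorithmic}
\caption{Differentially Private Soft Bin-wise Hashing (DP-SBH)}
\label{alg:main}
\end{algorithm}

The cells of coordinate $i$ tile the $(t,z)$ quadrant, and $f/(Ks_0)=1/\nu$. Hence, for every integrable $p$,
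\begin{equation}\label{eq:intensity}
\sum_{j,l}\E\big[I_{(i,j,l),k}\,p(t)\mid s_k\big]=\frac{s_ku_i}\nu\int_0^\infty p(t)\,dt.
\end{equation}
In particular, Lemma~\ref{lem:profile}(i) and $\nu\geq\sigma^2$ give
\begin{equation}\label{eq:mu}
\sum_{j,l}\mu_{(i,j,l),k}\leq0.32\,s_ku_i/\alpha,\qquad \sum_c\mu_{ck}\leq0.32\,s_k.
\end{equation}
For the analysis, put $w_{ck}=I_{ck}\,g(2t\alpha)$ and $W_k=\sum_cw_{ck}$. Let $\partial$ denote $\alpha\frac{\partial}{\partial\alpha}$ with $\bm u$ held fixed.

\begin{lemma}\label{lem:factor}
For every seed,
\begin{equation}\label{eq:factor}
|F_{ck}|\leq\exp\big(\sqrt2\mu_{ck}-0.03\sigma^2w_{ck}\big),\qquad
|F_{ck}-1|+|\partial F_{ck}|\leq C(\mu_{ck}+\sigma w_{ck}).
\end{equation}
The product $\Psi_k$ converges absolutely, each of its subproducts has modulus at most $e^{0.46s_k}$, and $|\Phi_k|\leq15$. In particular, Algorithm~\ref{alg:main} is well defined.
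\end{lemma}

\begin{proof}
We drop the indices. The $R_r$ are real, with $|R_r|\leq0.11$ and $|\partial R_r|\leq C$. So $M$ is real, $|M-1|\leq0.11/(0.89\sqrt2)<0.1$, and $|\partial M|\leq C$. If $I=1$, Lemma~\ref{lem:profile}(ii) at $\tau=t\alpha$ gives
\[
|1+MZ|^2=1-M\big(2d-M(a^2+d^2)\big)\leq1-0.063\sigma^2w.
\]
Thus $|1+MZ|\leq1-0.03\sigma^2w$, which also holds if $I=0$. Adding $|(1+\ii\zeta_0)\mu|=\sqrt2\mu$ proves the first bound in \eqref{eq:factor}. Lemma~\ref{lem:profile}(iii) gives $|Z|+|\partial Z|\leq C\sigma w$ and $|\partial\mu|\leq C\mu$, which prove the second.

Since $\alpha\geq f$, we have
\begin{equation}\label{eq:w}
w_{(i,j,l),k}\leq g(2j)\,\mathbbm 1\{\kappa=k,\ ls_0\leq s_k\},\qquad \sum_{j\geq0}g(2j)\leq C.
\end{equation}
So $W_k<\infty$, and $\sum_c|F_{ck}-1|<\infty$ by \eqref{eq:mu}. The bound on subproducts follows from \eqref{eq:mu} and $0.32\sqrt2<0.46$. Finally, $|\Phi_k|\leq10\sqrt2<15$.
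\end{proof}

\begin{lemma}\label{lem:kernel}
For admissible $\bm u,\bm v$, we have $\E\Phi_k(\bm u)\Phi_k(\bm v)=J(\bm u,\bm v)$.
\end{lemma}

\begin{proof}
Here the algorithm uses $\alpha=\|\bm u\|_1$ and $\beta=\|\bm v\|_1$. Condition on $s_k=s$, fix a cell $c$, and mark the quantities of $(\bm v,\beta)$ by primes. Averaging over $\xi$ gives
\[
\E Z\overline{Z'}=\E R_rR_r'=\gamma_c,\qquad\text{where}\quad
\gamma_c=\E\big[II'\big(a(t\alpha)a(t\beta)+d(t\alpha)d(t\beta)\big)\big].
\]
By independence of the signs and auxiliary darts, $\E M=1$ and $\E MM'=\sum_{r\geq0}\gamma_c^r/(r+1)!$. The pair $(M,M')$ is independent of $(Z,Z')$. Now $F-1=\ii\zeta_0\mu+(MZ+\mu)$ is a sum of two independent centered terms. Hence $\E F=1$ and
\[
\E F\overline{F'}=1+\mu\mu'+\big(\gamma_c\,\E MM'-\mu\mu'\big)=e^{\gamma_c}.
\]
The product $II'$ is the indicator $I$ with $u_i$ replaced by $\min\{u_i,v_i\}$. So \eqref{eq:intensity} and Lemma~\ref{lem:profile}(i) give $\sum_c\gamma_c=s\rho$.

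Given $s$, different cells are independent. By bounded convergence, $\E\Psi=\E\Psi'=1$ and $\E\Psi\overline{\Psi'}=e^{s\rho}$. Averaging over $\varphi_k$ yields
\[
\E[\Phi_k(\bm u)\Phi_k(\bm v)\mid s_k=s]=25e^{-0.96s}(e^{s\rho}-1).
\]
Integrating against $0.04e^{-0.04s}$ gives $J$, by \eqref{eq:series}.
\end{proof}

\begin{lemma}\label{lem:sens}
There is an absolute constant $C_0$ such that, for every seed and all neighbors $\bm u,\bm u'\in[0,1]^D$,
\[
\sum_{k=1}^K|\Phi_k(\bm u)-\Phi_k(\bm u')|\leq C_0\sqrt{K/f}.
\]
\end{lemma}

\begin{proof}
Suppose $u_i<u_i'$. The two parameters used by the algorithm satisfy $f\leq\alpha\leq\alpha'\leq\alpha+1$. We first raise $\alpha$ to $\alpha'$, and then raise $u_i$ to $u_i'$.

\emph{Changing the norm.} The upper bound on $|F_{ck}|$ in \eqref{eq:factor} is at least $1/2$. So omitting one cell at most doubles the product of these upper bounds. Consider a product $\Psi$ over finitely many cells, and let $W$ be the sum of their $w_{ck}$. The product rule and \eqref{eq:mu} give
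\[
|\partial\Psi|\leq C(s_k+\sigma W)\,e^{0.46s_k-0.03\sigma^2W}\leq C(s_k+1/\sigma)\,e^{0.46s_k}.
\]
The last bound holds however large $W$ is, which is what removes any dependence on $D$. Integrate from $\alpha$ to $\alpha'$, using $\ln(\alpha'/\alpha)\leq1/f$, and pass to the infinite product. Since $se^{-0.02s}\leq C$,
\[
\sum_ke^{-0.48s_k}|\Psi_k(\bm u,\alpha')-\Psi_k(\bm u,\alpha)|\leq\frac{CK}{\sigma f}\leq C\sqrt{K/f}.
\]

\emph{Changing the coordinate.} Only the cells $(i,j,l)$ change. Both $\mu_{ck}$ and $w_{ck}$ are non-decreasing in $u_i$, so we evaluate them at $(\bm u',\alpha')$. Replace the factors one at a time. By \eqref{eq:mu} and \eqref{eq:factor},
\[
e^{-0.48s_k}|\Psi_k(\bm u',\alpha')-\Psi_k(\bm u,\alpha')|
\leq Ce^{-0.02s_k}\Big(\frac{s_k}f+\sigma\sum_{j,l}w_{(i,j,l),k}\Big).
\]
Summed over $k$, the first term contributes at most $CK/f\leq C\sqrt{K/f}$. Each main dart lies in one bin. So by \eqref{eq:w}, the second term contributes at most
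\[
C\sigma\sum_{j,l\geq0}g(2j)e^{-0.02ls_0}\leq C\sigma.
\]
Adding the two steps proves the lemma.
\end{proof}

\begin{lemma}\label{lem:var}
For all $\bm u,\bm v\in[0,1]^D$, the sum $S=\sum_k\Phi_k(\bm u)\Phi_k(\bm v)$ has $\Var S\leq CK$.
\end{lemma}

\begin{proof}
Apply the Efron--Stein inequality with one variable for each main dart, and one for all the randomness belonging to each hash $k$. Resampling the latter changes a single term of $S$, by at most $2\cdot15^2$. These variables contribute at most $CK$.

Resampling the main dart of cell $c$ leaves $\mu_{ck}$ and $M_{ck}$ unchanged. It changes $F_{ck}$, and hence $\Phi_k$, by at most $C\sigma(w_{ck}+\tilde w_{ck})$, where $\tilde w_{ck}$ is the resampled weight. For each $c$, at most one $w_{ck}$ is non-zero, and it is at most $1/2$. Since $|\Phi_k|\leq15$, the main darts contribute at most
\[
C\sigma^2\sum_k\E\big[W_k(\bm u)+W_k(\bm v)\big].
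\]
By \eqref{eq:intensity}, $\E W_k\leq\E s_k/(2\nu)\leq13/\sigma^2$. So this contribution is also at most $CK$.
\end{proof}

We can now state the guarantee of DP-SBH.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $D$, all $K\leq f$ and all $\epsilon>0$. With $\theta=c\min\{1,\epsilon\sqrt{f/K}\}$, Algorithm~\ref{alg:main} is $\epsilon$-DP on $[0,1]^D$, has independent flips, and is exact with signal $\theta$. For admissible $\bm u,\bm v$, the estimator \eqref{eq:est} satisfies
\[
\E\hat J=J(\bm u,\bm v),\qquad \Var\hat J\leq C\Big(\frac1K+\frac K{\epsilon^4f^2}\Big).
\]
\end{theorem}

\begin{proof}
Take $c=\min\{1/30,1/(2C_0)\}$. Then $|\theta\Phi_k|\leq1/2$, and $\ln(1+x)$ is $2$-Lipschitz on $[-1/2,1/2]$. For every seed, every output $\bm o\in\{\pm1\}^K$ and all neighbors, Lemma~\ref{lem:sens} gives
\[
\Big|\sum_k\ln\frac{1+o_k\theta\Phi_k(\bm u)}{1+o_k\theta\Phi_k(\bm u')}\Big|\leq2\theta C_0\sqrt{K/f}\leq\epsilon.
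\]
This proves privacy. By Lemma~\ref{lem:kernel}, $\E\tilde h_k(\bm u)\tilde h_k(\bm v)=\theta^2J$, which is \eqref{eq:law}. Given the seed, $\hat J$ has mean $S/K$ and variance at most $1/(K\theta^4)$. Lemma~\ref{lem:var} then gives $\Var\hat J\leq1/(K\theta^4)+C/K$.
\end{proof}

Suppose $f^{-1/2}\leq\epsilon\leq1$ and any budget of $K$ bits is given. Running the algorithm with $\min\{K,\lfloor\epsilon^2f\rfloor\}$ bits gives an unbiased estimator with
\begin{equation}\label{eq:rate}
\Var\hat J\leq\frac C{\min\{K,\epsilon^2f\}}.
\end{equation}

\section{Lower Bounds and Comparison}\label{sec:lower}

In this section $D>2f$. The lower bounds use privacy and unbiasedness only on admissible \emph{binary} vectors, so they apply to both the binary and the weighted problem.

\subsection{Optimality of the Signal and the Variance}

\begin{theorem}\label{thm:signal}
An exact $\epsilon$-DP scheme with independent flips has $\theta\leq\min\{1,2\epsilon\sqrt{f/K}\}$.
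\end{theorem}

\begin{proof}
Taking $\bm u=\bm v$ in \eqref{eq:law} gives $\theta\leq1$. Let $A\subset A'$ have sizes $f$ and $f+1$. Let $\bm\psi,\bm\psi'\in[-1,1]^K$ be the means of their outputs given the seed. Consider the output $o_k=\operatorname{sign}(\psi_k-\psi_k')$, taking any value of positive probability in case of a tie. Since $\ln(x/y)\geq(x-y)/2$ for $0\leq y<x\leq2$, its privacy loss is at least $\|\bm\psi-\bm\psi'\|_1/2$. Thus $\|\bm\psi-\bm\psi'\|_2\leq2\epsilon$ almost surely. By exactness,
\[
4\epsilon^2\geq\E\|\bm\psi-\bm\psi'\|_2^2=2K\theta^2\big(1-J(A,A')\big)=\frac{2K\theta^2}{f+1}\geq\frac{K\theta^2}f.\qedhere
\]
\end{proof}

Without independent flips, the signal is not a useful measure, since one private bit can be repeated $K$ times. The next theorem bounds the variance of arbitrary sketches and estimators. It is a Cram\'er--Rao type argument for the two obstructions studied by \citet{mcgregor} and \citet{psw}.

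\begin{theorem}\label{thm:var}
Let $0<\epsilon\leq1$ and $0\leq\delta\leq\epsilon^2/20$. Consider any $(\epsilon,\delta)$-DP scheme with $K$ output bits, and any estimator $\hat J$, computed from the seed and two outputs, that is unbiased on admissible binary pairs. Then for some such pair,
\[
\Var\hat J\geq\frac1{250\min\{K,\epsilon^2f\}}.
\]
\end{theorem}

\begin{proof}
Encode $\bm x\in\{\pm1\}^f$ as a set by choosing one element from each of $f$ disjoint pairs. If $\bm x,\bm y$ have Hamming distance $H$, then
\[
J=\frac{f-H}{f+H}=2\int_0^\infty e^{-t}\prod_{i=1}^f\Big(\frac{1+e^{-t/f}}2+\frac{1-e^{-t/f}}2x_iy_i\Big)dt-1.
\]
Expanding the product gives $J=\sum_{U\subseteq[f]}J_{|U|}\prod_{i\in U}x_iy_i$ with $J_1\geq J_2\geq\dots\geq0$. Using $(1+r)/2\geq\sqrt r$,
\[
J_1\geq\int_0^\infty e^{-3t/2}\,2\sinh\frac t{2f}\,dt\geq\frac4{9f}.
\]

Draw $\bm x,\bm y$ independently and uniformly. Let $Y,Y'$ be their outputs, and put
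\[
\bm m=\E[\bm x\mid\omega,Y],\qquad \bm m'=\E[\bm y\mid\omega,Y'],\qquad T=\E\|\bm m\|_2^2.
\]
Given $(\omega,Y,Y')$, the inputs are independent. Together with unbiasedness, this gives
\[
\E[\hat J\,\bm m\cdot\bm m']=\E[\hat J\,\bm x\cdot\bm y]=\E[J\,\bm x\cdot\bm y]=fJ_1.
\]
For a fixed seed, $r_i(\bm x)=\E[m_i\mid\omega,\bm x]$ has mean zero. Write $\hat r_i(U)$ for its Fourier coefficients. By Parseval's identity and Jensen's inequality,
\[
\E[J\,\bm m\cdot\bm m']=\E\sum_i\sum_{U\neq\emptyset}J_{|U|}\hat r_i(U)^2\leq J_1T,
\qquad
\E(\bm m\cdot\bm m')^2\leq\E(\bm m\cdot\bm y)^2=T.
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:cr}
\E(\hat J-J)^2\geq J_1^2(f-T)^2/T.
\end{equation}

It remains to bound $T$. Pinsker's inequality and the independence of the $x_i$ give, in terms of mutual information,
\[
T/2\leq\sum_i\mathcal I(x_i;Y\mid\omega)\leq\mathcal I(\bm x;Y\mid\omega)\leq K\ln2.
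\]
Next, let $p_\pm$ be the densities of $(\omega,Y)$ given $x_i=\pm1$. Flipping $x_i$ is an insertion followed by a deletion, so $\int(p_\pm-e^{2\epsilon}p_\mp)_+\leq(1+e^\epsilon)\delta$. Since $m_i=(p_+-p_-)/(p_++p_-)$,
\[
\frac{p_++p_-}2\,(\pm m_i-\tanh\epsilon)=\frac{p_\pm-e^{2\epsilon}p_\mp}{1+e^{2\epsilon}}.
\]
Hence $\E(|m_i|-\tanh\epsilon)_+\leq2\delta$, and $\E m_i^2\leq\tanh^2\epsilon+4\delta\leq\min\{1.2\epsilon^2,0.79\}$. So $T\leq0.79f$ and $T\leq2\min\{K,\epsilon^2f\}$. Substituting in \eqref{eq:cr} proves the claim, because $(4/9)^2(0.21)^2/2>1/250$.
\end{proof}

\subsection{Densification with Randomized Response Cannot Suffice}

Call $h_1,\dots,h_K$ an \emph{unbiased Jaccard hash} if $P(h_k(A)=h_k(B))=J(A,B)$ for all $k$ and all sets of size at least $f$. The values, and the dependence between the $h_k$, are arbitrary. This covers MinHash and every unbiased densification of OPH. The following lemma is a version of the completeness property of \citet{bm}, for hashes that need not sample from the set and are defined only on large sets.

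\begin{lemma}\label{lem:order}
Almost surely, for each $k$ there is an order on $[D]$ with the following property. If $|A|>f$ and $x$ is the first element of $A$, then $h_k(A\setminus\{x\})\neq h_k(A)$.
\end{lemma}

\begin{proof}
Write $h=h_k$. For admissible $A,B$, the triangle inequality
\[
\mathbbm 1\{h(A)\neq h(B)\}\leq\mathbbm 1\{h(A)\neq h(A\cup B)\}+\mathbbm 1\{h(B)\neq h(A\cup B)\}
\]
has the same expectation, $1-J(A,B)$, on both sides. So it is almost surely an equality, which forces
\begin{equation}\label{eq:union}
h(A\cup B)\in\{h(A),h(B)\}.
\end{equation}
For $|A|>f$, call $x\in A$ a pivot if $h(A\setminus\{x\})\neq h(A)$. By \eqref{eq:union}, $A$ has at most one pivot. The expected number of pivots is $1$, so almost surely it has exactly one.

Let $U_1=[D]$. While $|U_j|>f$, let $x_j$ be the pivot of $U_j$ and put $U_{j+1}=U_j\setminus\{x_j\}$. Order $[D]$ as $x_1,x_2,\dots$, followed by the remaining $f$ elements. A set $A$ with $|A|>f$ has some $x_j$ as its first element, so $A\subseteq U_j$. For any admissible $B$ with $x_j\in B\subseteq U_j$, applying \eqref{eq:union} to $B$ and $U_{j+1}$ gives $h(B)=h(U_j)$. Thus no element of $A$ other than $x_j$ is a pivot, and $x_j$ must be one.
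\end{proof}

The counting step in the next proof is the one used by \citet{failover} for failover routing. See \citet{asy} for related square-root bounds in consistent hashing.

\begin{theorem}\label{thm:rr}
Take any unbiased Jaccard hash. Reduce each $h_k$ to one bit by an independent, uniformly random public map, and apply randomized response with budget $\epsilon/N$ to each bit. If the result is $\epsilon$-DP, then $N\geq\max\{1,\sqrt K/2\}$. If also $\epsilon\leq1$, the estimator \eqref{eq:est} has variance at least $15K/(16\epsilon^4)$, however large $f$ is.
\end{theorem}

\begin{proof}
Let $n\geq1$ be the largest integer with $n(n-1)\leq K/2$. Then $2n^2\geq n(n+1)>K/2$, so $n>\sqrt K/2$. Put $\ell=\lfloor(n-1)D/K\rfloor$. Since $K(\ell+1)>(n-1)D$, some element $x$ is among the first $\ell+1$ elements in $n$ of the orders from Lemma~\ref{lem:order}. Delete the predecessors of $x$ in these $n$ orders. The remaining set $A$ has size at least $D-n\ell\geq D/2>f$, and removing $x$ from it changes at least $n$ hash values.

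There are finitely many pairs $(A,x)$, so one fixed pair has this property with positive probability. With positive probability, the changes also survive the one-bit maps. Some output then has privacy loss at least $n\epsilon/N$, so $N\geq n$.

Given the seed, the terms of \eqref{eq:est} are independent signs with means $\pm\theta^2$. For $\epsilon\leq1$ and $N\geq1$, we have $\theta=\tanh(\epsilon/2N)\leq\epsilon/(2N)\leq1/2$. Hence
\begin{equation}\label{eq:rrvar}
\Var\hat J\geq\frac{1-\theta^4}{K\theta^4}\geq\frac{15N^4}{K\epsilon^4}.
\end{equation}
Substituting $N\geq\sqrt K/2$ completes the proof.
\end{proof}

\subsection{Comparison: DP-SBH versus DP-OPH}

Table~\ref{tab:cmp} collects the results. Inequality \eqref{eq:rrvar} uses only $\epsilon\leq1\leq N$, so it also applies to the one-bit versions of DP-MH, DP-OPH-fix and DP-OPH-re. For $K\leq\epsilon^2f$, DP-SBH lowers their variance by a factor $\Omega(N^4/\epsilon^4)$, while removing $\delta$ and allowing weights in $[0,1]$.

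\begin{table}[h]
\centering
\small
\begin{tabular}{lcccc}
\toprule
Method & Privacy & Exact & Signal $\theta$ & Variance\\
\midrule
DP-MH, DP-OPH-fix, DP-OPH-re & $(\epsilon,\delta)$ & yes & $\Theta(\epsilon/N)$ & $\Omega(N^4/(K\epsilon^4))$\\
DP-OPH-rand, DP-BCWS & $\epsilon$ & no & $O(\epsilon)$ & (biased)\\
Any scheme in Theorem~\ref{thm:rr} & $\epsilon$ & yes & $O(\epsilon/\sqrt K)$ & $\Omega(K/\epsilon^4)$\\
DP-SBH & $\epsilon$ & yes & $\Theta(1)$ & $O(1/K)$\\
\bottomrule
\end{tabular}
\caption{One-bit schemes with the estimator \eqref{eq:est}, for $\epsilon\leq1$, $K\leq\epsilon^2f$ and $D>2f$.}
\label{tab:cmp}
\end{table}

\section{Conclusion}

For vectors in $[0,1]^D$ of total weight at least $f$, pure differential privacy is compatible with an exactly affine Jaccard collision law. When $\epsilon\leq1$, up to $\epsilon^2f$ bits can be released with constant signal. When $D>2f$ and $f^{-1/2}\leq\epsilon\leq1$, counting collisions among these bits has the best order of variance of any unbiased estimator, by \eqref{eq:rate} and Theorem~\ref{thm:var}.

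DP-SBH uses an infinite seed and large constants, and we do not claim that it outperforms DP-OPH at the parameters of the experiments in \citet{lili}. It remains open to obtain the same guarantee with the running time of OPH, to find the best constant in the signal, and to handle weights with no known upper bound.

\end{document}
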